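# Projection onto the quantum relative entropy cone: no exact smooth reduction to low-dimensional root-finding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friberg reduced the projection onto the exponential cone to one equation in one unknown. We show that nothing comparable is possible for the quantum relative entropy cone of $n\times n$ matrices. Consider finite exact schemes that solve polynomial systems of any size for free, call arbitrary smooth functions of at most $q$ arguments, and search for at most $w$ further unknowns at a time, all roots being nonsingular. If such a scheme computes the projection near a point outside the cone whose projected matrices are positive definite, then $q+6w\ge n-7$. At generic such points, $n+1$ unknowns suffice. In the same model, the smooth part of the projection onto the entropy cone needs exactly two unknowns when $n\ge q+9$. Both results follow from a general rank condition on nonsingular systems of exponential equations. When exp and log are the only special functions, this condition determines the least number of unknowns at generic points to within one.

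**keywords:** *projection, root-finding, exponential cone, quantum relative entropy, lower bounds.*

## 1 Introduction

First-order methods for conic optimization project onto their cones in every iteration, so the cones they can support are largely those with a cheap projection. Most candidates have the form

$$K_\varphi=\mathrm{cl}\{(t,Z)\mid Z\in\mathcal C,\ t\ge\varphi(Z)\},\tag{1}$$

where $\varphi$ is convex, positively homogeneous and analytic on an open convex cone $\mathcal C$. The exponential cone is the case $\varphi(s,r)=s\exp(r/s)$ with $s>0$. We study two of its higher-dimensional relatives.

The first is the cone $K_n$ given by

$$\varphi(s,r)=s\sum_{i=1}^n\exp(r_i/s-\kappa),\qquad s>0,\tag{2}$$

for a fixed $\kappa\in\mathbb R$. For $\kappa=1$, its polar is an orthogonal image of the *entropy cone* $\mathrm{cl}\{(t,s,r)\mid s,r_i>0,\ t\ge\sum r_i\log(r_i/s)\}$, so the two projection problems are equivalent.

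The second is the *quantum relative entropy cone* $Q_n$, given by

$$\varphi(X,Y)=\operatorname{tr}X(\log X-\log Y),\qquad X,Y\succ0,\tag{3}$$

on real symmetric or Hermitian $n\times n$ matrices with the Frobenius norm. It is a basic modeling tool in quantum information, and it has an optimal barrier for interior-point methods [7]. One would like a projection for it in the style of the known ones.

Previous work on such projections consists of reductions to very few unknowns. Friberg [8] replaced the two nested searches used for the exponential cone in SCS [12] by a single univariate equation. Hien [9] obtained a univariate equation for the power cone. Briceño-Arias and Vivar-Vargas [5] handle the epigraph of any perspective function with two scalar equations involving a proximal operator. Cederberg and Boyd [6] reduce spectral matrix cones to vector cones by an eigenvalue decomposition. As a result, two unknowns and scalar special functions suffice for the von Neumann entropy cone of every order.

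We prove that no combination of these devices reaches $Q_n$. A scheme may solve polynomial systems of any size, which covers linear algebra and eigenvalue decompositions. It may call arbitrary smooth functions of $q$ arguments any number of times, which covers Lambert's function and the smooth pieces of projections onto low-dimensional cones. It may also solve any number of nonsingular root-finding problems built from these operations, with at most $w$ unknowns under search at a time. If a finite scheme of this kind is exact near a point outside $Q_n$ whose projected matrices are positive definite, then

$$q+6w\ge n-7.\tag{4}$$

For the classical relative entropy of $n$-vectors, by contrast, $w=1$ and $q=3$ suffice.

The closest impossibility results come from Liouville's theory of elementary functions [15] and from the theory of superpositions, where Ostrowski [13] and Stepanova [16] exhibit functions that cannot be composed from analytic functions of one variable. These concern explicit formulas, the case $w=0$. The exponentially algebraic functions studied by Jaoui and Kirby [10] correspond to the opposite extreme of unlimited $w$. The bound (4) has to control implicit equations and arbitrary special functions together.

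We use the differential forms introduced by Ax [2]. Our first invariant is modeled on the cut rank of Oum and Seymour [14], and our second is Tao's slice rank [3]. Bounding the information exchanged in a smooth computation by ranks of mixed derivatives goes back to Abelson [1]. The main new step is Proposition 4.6, which limits what one call to an arbitrary function can contribute.

Section 2 derives the two invariants from the optimality conditions, and Section 3 defines schemes. Section 4 proves the general lower and upper bounds. Section 5 applies them to $Q_n$ and $K_n$.

## 2 Optimality conditions

By the Moreau decomposition [11], a point $v_0=(t_0,Z_0)\notin K_\varphi$ projects to $v_p=(\varphi(Z),Z)$ with $Z\in\mathcal C$ exactly when

$$t_0=\varphi(Z)-\mu,\qquad Z_0=Z+\mu\nabla\varphi(Z)\tag{5}$$

for some $\mu>0$. Let $\mathcal F$ be the set of these points $v_0$. The Jacobian of (5) in $(\mu,Z)$ is nonsingular, since the block $I+\mu\nabla^2\varphi$ is positive definite and its Schur complement is

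$$-1-\nabla\varphi^T(I+\mu\nabla^2\varphi)^{-1}\nabla\varphi<0.$$

Projections are unique, so $(\mu,Z)\mapsto v_0$ is an analytic diffeomorphism onto the open set $\mathcal F$. For our cones, (5) can be written in the following form.

**Definition 2.1.** An *exponential system* on a connected open set $\mathcal O\subseteq\mathbb R^N$ is a square system

$$H(x,\zeta,y,z)=0,\qquad z_i=\exp(y_i)\quad(i=1,\dots,k),\tag{6}$$

with $H$ rational, together with a real analytic solution $\zeta(x),y(x),z(x)$. We require that $H$ is regular along the solution, that the Jacobian in $(\zeta,y,z)$ is nonsingular there, and that $y_1,\dots,y_k$ are linearly independent over $\mathbb Q$ modulo constants.

Replace $z_i=\exp(y_i)$ by $z_i=\exp(y_i+c_i)$ in (6). The solution then depends analytically on small $c$, and we call

$$J(x)=\frac{\partial y}{\partial c}\Big|_{c=0}$$

the *sensitivity matrix*. Two invariants are read from it.

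The *cut rank* $\delta(U)$ of a subspace $U\subseteq\mathbb C^k$ is the largest rank, over $x\in\mathcal O$, of the bilinear form $m^TJ(x)c$ on $U\times U^\perp$. Here $U^\perp=\{c\mid m^Tc=0\text{ for all }m\in U\}$. It measures how strongly the combinations $m^Ty$, for $m\in U$, depend on the remaining exponentials.

The number $\tau$ is the largest slice rank, over $x\in\mathcal O$, of the complex trilinear form

$$T(a,m,c)=\sum_{i=1}^Na_i\,m^T(\partial_iJ)\,c.\tag{7}$$

The slice rank is the least sum of codimensions of three subspaces on whose product the form vanishes. It is subadditive and does not increase under restriction. It is at most one for a form with a linear factor in one of its three arguments. By Tao's lemma, the diagonal form $\sum_{i=1}^na_im_ic_i$ has slice rank $n$ [3]. Finally, an upper bound on slice rank is a Zariski closed condition, because Grassmannians are complete.

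## 3 Root-finding schemes

**Definition 3.1.** Let $q\ge1$. A *$(w,q)$-scheme* at $\bar x\in\mathbb R^N$ is a finite list of instructions that create real variables from the inputs $x$. At each moment, at most $w$ unknowns $\xi$ are *open*, and every variable is a smooth germ in $(x,\xi)$ at a base point $(\bar x,\bar\xi)$. There are four instructions.

- **Algebraic.** Create the coordinates of a nonsingular solution of a square polynomial system of any size, whose coefficients are real polynomials in earlier variables.
- **Special.** Apply any $C^\infty$ function to at most $q$ earlier variables.
- **Open.** Create a new unknown with a chosen base value.
- **Close.** Choose $l$ open unknowns and $l$ variables $\Phi$ that vanish at the base point and have nonsingular Jacobian in these unknowns. Solve $\Phi=0$ for them and substitute the solution in all variables.

No unknown is open at the end. The scheme *computes* a map if the germs of its coordinates at $\bar x$ are among the final variables. It is *elementary* if its only special functions are exp and log.

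By the Artin–Mazur theorem [4, Theorem 8.4.4], algebraic instructions cover every semialgebraic function at the points where it is analytic. The length of a scheme and its special functions may depend on the dimension. Since the definition is local, an algorithm with case distinctions is covered near any input around which it follows one regular branch.

The reductions from the introduction fit this definition wherever their ingredients are smooth and their roots are nonsingular.

1. The reduction in [8] opens one ratio, takes its exponential and closes one equation. It is elementary with $w=1$.
2. A system of $l$ equations has $w=l$, and so do $l$ nested scalar searches. Searches performed one after another do not add up.
3. For the perspective of a separable function, [5] gives $w=2$ and $q=2$, the special functions being scalar proximal maps with a step size. By [6], the same holds for the corresponding spectral cones.
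4. For the classical relative entropy cone, open $\mu$ in (5). Each pair of coordinates of $Z$ is then a function of $\mu$ and two inputs, so $w=1$ and $q=3$.

Unknowns may be closed in any order. This is more permissive than nesting, and so it only strengthens the lower bounds.

## 4 The number of unknowns

Fix an exponential system with $k$ exponentials. The first theorem says that a scheme must work through the exponentials along cuts of low rank, and it bounds the length of each step.

**Theorem 4.1.** *If a $(w,q)$-scheme computes $y$ at some point of $\mathcal O$, then there are subspaces $0=U_0\subseteq U_1\subseteq\dots\subseteq U_h=\mathbb C^k$ such that, for every $j\ge1$,*

$$\delta(U_j)\le w\qquad\text{and}\qquad\dim U_j-\dim U_{j-1}\le k-\tau+q+2w.$$

For elementary schemes, cut ranks nearly determine the answer. Let $w^\star$ be the minimum of $\max_j\delta(U_j)$ over all chains of subspaces defined over $\mathbb Q$ with $\dim U_j=j$ for $j=0,\dots,k$.

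**Theorem 4.2.** *Every elementary scheme that computes $y$ at a point of $\mathcal O$ has $w\ge w^\star$. At every point of a dense open subset of $\mathcal O$, some elementary scheme computes $y$ and $\zeta$ with $w\le w^\star+1$.*

The exponential cone has $k=1$ and hence $w^\star=0$, in agreement with the univariate reduction of [8]. Both theorems are proved in Section 4.3, after the algebraic preparations.

### 4.1 Differentials

Let $\mathbb M$ be an algebraic closure of the fraction field of $\mathbb C[[x-\bar x]]$. Smooth germs at $\bar x$ are represented in $\mathbb M$ by their Taylor series. The derivations $\partial_1,\dots,\partial_N$ extend to $\mathbb M$ and have common kernel $\mathbb C$. All subfields below contain $\mathbb C$, and all derivations vanish on $\mathbb C$.

Let $\Omega$ be the space of Kähler differentials of $\mathbb M$ over $\mathbb C$. These record only algebraic relations: $da_1,\dots,da_l$ are linearly independent exactly when $a_1,\dots,a_l$ are algebraically independent. For a subfield $F$, let $\Omega_F$ be the $F$-span of $dF$, and let $\Omega(F)=\mathbb M\otimes_F\Omega_F$ be its $\mathbb M$-span.

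The linear functionals on $\Omega$ are the contractions $\iota_D$ with derivations $D$. The Lie derivative $L_D=\iota_Dd+d\iota_D$ satisfies $L_D(a\,db)=(Da)\,db+a\,d(Db)$.

A form is *contact* if every $\partial_i$ annihilates it. The space $\Omega$ is the direct sum of the contact forms and the span of the $dx_i$. The contact part of $da$ is

$$d^\circ a=da-\sum_i(\partial_ia)\,dx_i.$$

A subspace $P\subseteq\Omega$ is *integrable* if $dP\subseteq P\wedge\Omega$. In that case $L_DP\subseteq P$ for every $D$ that annihilates $P$.

We quote one result, which holds in any extension field of $\mathbb C$.

**Lemma 4.3** (Ax [2]; Rosenlicht [15, Proposition 4]). *Let $E$ be an algebraically closed subfield, let $\gamma_i\in\mathbb C$, and suppose that $\sum\gamma_i\,dz_i/z_i-dy\in\Omega(E)$. Then $y\in E$. If the $\gamma_i$ are linearly independent over $\mathbb Q$, then also every $z_i\in E$.*

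The first assertion reduces to the independent case by writing the $\gamma_i$ as integer combinations of independent numbers. The next two lemmas are standard, and we include their short proofs.

**Lemma 4.4.** *Let $\mathcal D$ be a set of derivations with common kernel $B$. Let $V\subseteq\Omega$ have a basis killed by all $L_D$, $D\in\mathcal D$, and let $V_B$ be the $B$-span of this basis. If a subspace $S\subseteq V$ is stable under all $L_D$, then it is spanned by $S\cap V_B$. Moreover, every $\beta\in V$ with all $L_D\beta\in S$ belongs to $V_B+S$.*

*Proof.* The space $S$ is spanned by its nonzero vectors of minimal support, each scaled to have one coordinate equal to $1$. Applying $L_D$ to such a vector shrinks its support and so gives zero. Its coordinates therefore lie in $B$. For the second assertion, expand $\beta$ modulo $S$ in a part of the basis that is a basis of $V/S$, and apply $L_D$. □

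**Lemma 4.5.** *Let $y_i\in\mathbb M$ and $z_i\in\mathbb M\setminus\{0\}$ satisfy $\partial_lz_i=z_i\,\partial_ly_i$ for all $l$, with the $y_i$ linearly independent over $\mathbb Q$ modulo constants. Then the closed contact forms*

$$\omega_i=dz_i/z_i-dy_i$$

*are linearly independent. For an exponential system, $\zeta$ is algebraic over $\mathbb C(x,y,z)$, and*

$$d^\circ y=J\omega.\tag{8}$$

*Proof.* Each $L_{\partial_l}$ kills each $\omega_i$. A shortest linear relation, scaled to have a coefficient $1$, therefore has constant coefficients. Write these as integer combinations of $\mathbb Q$-independent numbers. Lemma 4.3 with $E=\mathbb C$ then makes a nontrivial monomial in the $z_i$ constant, contrary to the hypothesis.

Next apply $d^\circ$ to $H=0$, using $d^\circ z_i=z_i(d^\circ y_i+\omega_i)$. The result is the nonsingular linear system that defines $J$, with $\omega$ in place of $c$. This proves (8), and it puts $d\zeta$ in $\Omega(\mathbb C(x,y,z))$. □

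### 4.2 Splitting an exponent

In the next result, $F$ stands for what a scheme has computed so far, and $B$ for all functions of the arguments of its next special instruction. No independence between the two fields is assumed. This matters because the equations that close unknowns create algebraic relations between them.

**Proposition 4.6.** *Let $\mathcal D$ be a set of derivations of $\mathbb M$ with common kernel $B$, and let $F$ be an algebraically closed subfield. Let $P\subseteq\Omega(F)$ be integrable and annihilated by $\mathcal D$. If*

$$\omega=\sum_i\gamma_i\,dz_i/z_i-dy\ \in\ P+\Omega(B),\qquad\gamma_i\in\mathbb C,$$

*then $y\in F+B$.*

*Proof.* Put $S=P\cap\Omega(B)$ and $E=F\cap B$. The fields $B$ and $E$ are algebraically closed.

(i) *The form $\omega$ splits modulo $S$.* Both $P$ and $\Omega(B)$ are stable under $L_D$ for $D\in\mathcal D$. Apply Lemma 4.4 to the differentials of a transcendence basis of $B$. It shows that $S$ is spanned by forms in $\Omega_B$. Since $\Omega(B)/S$ embeds in $\Omega/P$, we have

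$$[\beta\in\Omega_B\text{ and }d\beta\in P\wedge\Omega]\ \Rightarrow\ [d\beta\in S\wedge\Omega].\tag{9}$$

Hence $S$ is integrable. The derivations that vanish on $F$ annihilate $S$ and have common kernel $F$. By Lemma 4.4, $S$ is therefore also spanned by forms in $\Omega_F$.

Write $\omega=\alpha+\beta$ with $\alpha\in P$ and $\beta\in\Omega(B)$. The form $\omega$ is closed and annihilated by $\mathcal D$, so $L_D\beta=-L_D\alpha\in S$. By Lemma 4.4, we may take $\beta\in\Omega_B$. Then (9) gives $d\alpha=-d\beta\in S\wedge\Omega$. It follows that $L_\theta\alpha=\iota_\theta d\alpha\in S$ for every derivation $\theta$ that vanishes on $F$. Using Lemma 4.4 once more to adjust $\alpha$, we obtain

$$\omega\equiv\alpha+\beta\pmod S,\qquad\alpha\in\Omega_F,\quad\beta\in\Omega_B.\tag{10}$$

(ii) *Any finite tuple can be moved into general position over $E$.* This is a familiar argument from stability theory. Embed $\mathbb M$ in an algebraically closed field $\mathbb M'$ of infinite transcendence degree over it, and extend scalars in all spaces of forms to $\mathbb M'$. Let $\Gamma$ be the group generated by the automorphisms of $\mathbb M'$ that fix $F$ pointwise and those that fix $B$ pointwise.

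Given a finite tuple $a$, choose $a'=ga$, with $g\in\Gamma$, of largest transcendence degree over $\mathbb M$. An automorphism over $F$ can make $a'$ algebraically independent of $\mathbb M$ over $F$. By maximality, $a'$ has the same transcendence degree over $F$ as over $\mathbb M$. Its algebraic locus over $\mathbb M$ is thus defined over $F$. The same argument applies to $B$, so the smallest field of definition of the locus lies in $E$. Hence $a'$ is algebraically independent of $\mathbb M$ over $E$.

(iii) *We have $S\subseteq\Omega(E)$.* By (i), $\Gamma$ preserves $S$. Let $s\in S\cap\Omega_F$, choose $a$ with $s\in\Omega_{\mathbb C(a)}$, and take $g$ and $a'$ from (ii). Then

$$gs\in\Omega(\mathbb M)\cap\Omega(E(a'))=\Omega(E).$$

Since $g$ fixes $E$, also $s\in\Omega(E)$.

(iv) *Each part in (10) has the same shape as $\omega$.* Let $\Lambda$ be the $\mathbb C$-span of all exact forms and logarithmic differentials of $\mathbb M'$. Modulo $\Lambda+S$, the forms $\alpha$ and $-\beta$ coincide. Their common class is therefore fixed by both kinds of generators of $\Gamma$.

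Choose $a$ with $\alpha\in\Omega_{\mathbb C(a)}$, and take $g$ and $a'$ from (ii). As $\alpha-g\alpha\in\Lambda+\Omega(E)$, we get

$$\alpha\equiv\sum_i\gamma_i'\,dZ_i/Z_i-dY\pmod{\Omega(E(a'))}\tag{11}$$

for some $\gamma_i'\in\mathbb C$ and $Y,Z_i\in\mathbb M'$. Differentials commute with direct limits. So (11) already holds in the module of differentials of $R$ over $E[a']$, for some finitely generated $F[a']$-algebra $R\subset\mathbb M'$ containing $Y$ and the $Z_i^{\pm1}$.

By independence, $F[a']=F\otimes_EE[a']$, and the $E$-points are dense in its spectrum. The image of $\operatorname{Spec}R$ contains a nonempty open set. Hence there is an $F$-algebra homomorphism $R\to F$ that sends $a'$ into $E$. It turns (11) into a congruence modulo $\Omega(E)$, with $Y$ replaced by some $y_F\in F$ and the $Z_i$ by nonzero elements of $F$.

By symmetry, $\beta$ has such an expression with some $y_B\in B$. Insert both expressions in (10). Lemma 4.3 gives $y-y_F-y_B\in E$. □

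### 4.3 Proofs of the bounds

Consider a scheme, and identify each variable with the Taylor series of its final value. To a special instruction $f(u)$, attach the elements $f_\nu=(\partial^\nu f)(u)$, for all multi-indices $\nu$, and the contact forms

$$\eta_\nu=df_\nu-\sum_lf_{\nu+e_l}\,du_l.$$

Let $F_j$ be the algebraic closure of the field generated by the inputs, the variables and the elements $f_\nu$ of the first $j$ instructions. Let $P_j\subseteq\Omega(F_j)$ be the span of their forms $\eta_\nu$. It is integrable, because symmetry of second derivatives gives $d\eta_\nu=-\sum_l\eta_{\nu+e_l}\wedge du_l$.

**Lemma 4.7.** *Every variable $a$ present after $j$ instructions satisfies*

$$d^\circ a\equiv\sum_{\xi\text{ open}}\frac{\partial a}{\partial\xi}\,d^\circ\xi\pmod{P_j},\tag{12}$$

*where the partial derivatives are evaluated at the final values of the unknowns. Consequently, $P_j$ has codimension at most $w$ among the contact forms in $\Omega(F_j)$, and for each $p\in F_j$ there are $p_i,p_\xi\in F_j$ with*

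$$\partial_ip=p_i+\sum_{\xi\text{ open}}p_\xi\,\partial_i\xi\qquad(i=1,\dots,N).\tag{13}$$

*Proof.* Use induction on $j$. Differentials obey the chain rule exactly for algebraic instructions, and modulo $\eta_0$ for special ones. Opening is trivial. When $\Phi=0$ is closed, the final value of $\Phi$ is zero. Thus (12) for $\Phi$ expresses the differentials of the closed unknowns by the formula of the implicit function theorem, and substitution preserves (12).

It follows that $\Omega(F_j)$ is spanned by the $\eta_\nu$, the $dx_i$ and the $d\xi$ with $\xi$ open. This gives the codimension bound. All these forms lie in $\Omega_{F_j}$, so $dp$ is a combination of them with coefficients in $F_j$. Contracting with $\partial_i$ gives (13). □

*Proof of Theorem 4.1.* Append the instructions $\exp(y_i)$ to the scheme. Let $V$ be the $\mathbb M$-span of $\omega_1,\dots,\omega_k$, and put

$$U_j=\{m\in\mathbb C^k\mid m^T\omega\in P_j\}.$$

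This chain runs from $0$ to $\mathbb C^k$. By Lemma 4.4, applied to the $\partial_i$, the space $V\cap P_j$ is spanned by the forms $m^T\omega$ with $m\in U_j$. Lemma 4.7 therefore gives

$$\dim\big(V\cap\Omega(F_j)\big)\le\dim U_j+w.\tag{14}$$

For $m\in U_j$, Lemma 4.3 shows that $m^Ty\in F_j$. By (8), both $m^T\omega$ and $m^TJ\omega$ lie in $V\cap\Omega(F_j)$. Together these forms span a space of dimension $\dim U_j+\delta(U_j)$. Hence $\delta(U_j)\le w$.

The chain can only grow at a special instruction. Let instruction $j$ be $f(u)$, and put

$$F=F_{j-1},\qquad A=\Big\{a\in\mathbb M^N\ \Big|\ \sum_ia_i\,\partial_iu=0\Big\}.$$

Let $B$ be the common kernel of the derivations $\sum a_i\partial_i$ with $a\in A$. It contains $u$ and all $f_\nu$, so $P_j\subseteq P_{j-1}+\Omega(B)$.

For each $m$ in a basis of $U_j$, Proposition 4.6 gives $m^Ty=p+b$ with $p\in F$ and $b\in B$. The gradient of $b$ is annihilated by $A$, so $\partial_ib=\sum_lb_l\,\partial_iu_l$ for some $b_l\in\mathbb M$.

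Let $\theta$ be a derivation that vanishes on $F$, and put $c=\iota_\theta\omega$. Applying first $L_{\partial_i}$ and then $\iota_\theta$ to (8) gives $\theta(\partial_iy)=(\partial_iJ)c$. Now use (13) for $p$ and for each $u_l$. For $a\in A$, the terms containing $\theta b_l$ drop out, and

$$T(a,m,c)=\sum_{\xi\text{ open}}\Big(p_\xi+\sum_lb_l\,u_{l,\xi}\Big)\sum_ia_i\,\theta(\partial_i\xi).$$

The expressions in parentheses do not depend on $a$ or $\theta$. They extend from the basis to at most $w$ linear functionals on $\mathbb M\otimes U_j$. Hence $T$ vanishes on the product of the following three subspaces:

- the space $A$, of codimension at most $q$;
- the common kernel of these functionals, of codimension at most $k-\dim U_j+w$ in $\mathbb M^k$;
- the space of all vectors $\iota_\theta\omega$, of codimension at most $\dim U_{j-1}+w$ by (14).

This bounds the slice rank of $T$ over $\mathbb M$. The bound is a closed condition on analytic entries, so it holds throughout $\mathcal O$. We conclude that $\tau\le k+q+2w-(\dim U_j-\dim U_{j-1})$. □

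*Proof of Theorem 4.2.* In an elementary scheme, each special instruction adds to $P_j$ a single form of the type in Lemma 4.5. That lemma shows that $U_j$ is spanned by the rational vectors $m$ for which $m^Ty$ is, modulo constants, a rational combination of the exponents and logarithms used so far. The chain is thus rational and has steps of at most one, so $w\ge w^\star$.

Conversely, take an optimal chain and write $\delta_j=\delta(U_j)$. Replace the $y_i$ by integer combinations so that $U_j$ corresponds to $y_1,\dots,y_j$. By (8), the field generated by $y_1,z_1,\dots,y_j,z_j$ has transcendence degree $j+\delta_j$ over $\mathbb C(x)$.

Suppose that these $2j$ variables have been created, with $\delta_j$ unknowns open and with $\exp(y_1),\dots,\exp(y_j)$ as the only special instructions. Each open unknown has an intended value, a function of $x$, and the proof of (12) applies with these values. The next pair $(y_{j+1},z_{j+1})$ raises the transcendence degree by $e=\delta_{j+1}-\delta_j+1\in\{0,1,2\}$.

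- Case $e=2$: Open $y_{j+1}$ and take its exponential.
- Case $e\le1$: Open $e$ members of the pair that form a transcendence basis. Obtain the rest as simple roots of their real minimal polynomials, and form $\Phi=\exp(y_{j+1})-z_{j+1}$. Applying (12) to the pair just before this exponential is taken gives
$$z_{j+1}\,\omega_{j+1}\equiv-\sum_\xi\frac{\partial\Phi}{\partial\xi}\,d^\circ\xi\pmod{\omega_1,\dots,\omega_j}.$$
By Lemma 4.5, some $\partial\Phi/\partial\xi$ is nonzero. Close that unknown.

In both cases $\delta_{j+1}$ unknowns remain open, and there were never more than $\delta_j+1$. At the end $\delta_k=0$, and $\zeta$ is obtained algebraically. The construction only requires finitely many nonzero rational expressions in $x,\zeta,y,z$ to be defined and nonzero at the base point. This holds on a dense open set. □

## 5 Projection problems

### 5.1 The quantum relative entropy cone

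**Theorem 5.1.** *Let $v_0\notin Q_n$ have a projection with $X,Y\succ0$.*

1. *Every $(w,q)$-scheme that computes the projection at $v_0$ satisfies $q+6w\ge n-7$.*
2. *Every elementary scheme that does so satisfies $w\ge(n-4)/3$.*
3. *For a dense open set of such points, some elementary scheme does so with $w\le n+1$.*

We first put (5) in the form (6). Let $\mathcal O\subseteq\mathcal F$ be the dense open set where $X$ and $Y$ have simple eigenvalues, $\lambda_1<\dots<\lambda_n$ and $\lambda'_1<\dots<\lambda'_n$. It is connected, as the ordered spectra and the groups $SO(n)$ and $U(n)$ are. Take $\zeta=(\mu,X,Y)$ and $z=(\lambda,\lambda')$, and let $y=(\ell,\ell')$ be the logarithms of the eigenvalues, so that $k=2n$.

The spectral projectors $\Pi_i$ of $X$ and $\Pi'_j$ of $Y$ are rational in $X,Y,z$ by Lagrange interpolation. We have $\log X=\sum\ell_i\Pi_i$, $\log Y=\sum\ell'_j\Pi'_j$, and

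$$\nabla_X\varphi=\log X-\log Y+I,\qquad\nabla_Y\varphi=-\sum_j\frac{\Pi'_jX\Pi'_j}{\lambda'_j}-\sum_{i\ne j}\frac{\ell'_i-\ell'_j}{\lambda'_i-\lambda'_j}\,\Pi'_iX\Pi'_j.$$

Thus (5), together with $\det(X-\lambda_iI)=0$ and $\det(Y-\lambda'_jI)=0$, is an exponential system on $\mathcal O$.

Its invariants can be bounded using commuting matrices alone. At each commuting point, the eigenvalues interact essentially in pairs. The obstruction arises because one analytic matrix $J$ must accommodate all $n!$ pairings.

**Lemma 5.2.** *For this system, $\tau\ge n-2$, and every subspace $U\subseteq\mathbb C^{2n}$ of dimension $p$ satisfies*

$$\delta(U)+1\ge\min\Big(\frac p2,\ \frac{2n-p-1}{2},\ \frac{n-1}{3}\Big).$$

*Proof.* Fix a permutation $\pi$, and consider the points with $X=\operatorname{diag}(\lambda_i)$ and $Y=\operatorname{diag}(\lambda'_{\pi(i)})$. Write the perturbation as $(c,c')$. The perturbed system has a diagonal solution, which by local uniqueness is the one that defines $J$. With $j=\pi(i)$, its matrix equations read

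$$(X_0)_{ii}=\lambda_i+\mu\big(\log(\lambda_i/\lambda'_j)+1-c_i+c'_j\big),\qquad(Y_0)_{ii}=\lambda'_j-\mu\lambda_i/\lambda'_j.$$

For fixed $\mu$, the derivatives of $\log\lambda_i$ and $\log\lambda'_j$ with respect to $c_i-c'_j$ are

$$\alpha_i=\frac{A_i(1+B_i)}{1+A_i+B_i},\qquad\beta_i=\frac{A_iB_i}{1+A_i+B_i},\qquad\text{where }A_i=\frac{\mu}{\lambda_i},\quad B_i=\frac{\mu\lambda_i}{(\lambda'_j)^2}.$$

One recovers $B_i=\beta_i/(\alpha_i-\beta_i)$, and then $A_i$, by rational formulas. Hence $\mu$ and the $\alpha_i,\beta_i$ are local coordinates on this set of points.

The variation of $\mu$ contributes a term of rank at most one. Since $J+I$ is the derivative of $\log z$ with respect to the perturbation, its bilinear form at $(m,m')$ and $(c,c')$ equals

$$\sum_{i=1}^n\big(\alpha_im_i+\beta_im'_{\pi(i)}\big)\big(c_i-c'_{\pi(i)}\big)\tag{15}$$

plus a product of two linear forms with analytic coefficients.

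*Slice rank.* Differentiate along the coordinates $\alpha_i$, and set $m'=c'=0$. Then (15) gives the diagonal form of size $n$, and the derivative of the product has slice rank at most two. So $\tau\ge n-2$.

*Cut rank.* The identity matrix contributes nothing on $U\times U^\perp$, so (15) has rank at most $\delta(U)+1$ there. This holds for every $\pi$ on an open set of real $(\alpha,\beta)$, and therefore for all $(\alpha,\beta)$.

Consider a matching of $l$ pairs $(i,j)$, each with a choice of one of the coordinates $m_i$ and $m'_j$. Call it *admissible* if the chosen coordinates are independent on $U$ and the differences $c_i-c'_j$ are independent on $U^\perp$. Extend an admissible matching to a permutation. Give the chosen coordinates the coefficient $1$ in (15), and all others the coefficient $0$. The resulting form has rank $l$, so $l\le\delta(U)+1$.

Take a maximal admissible matching. Let $V_1\subseteq U$ be the subspace where the chosen coordinates vanish, and let $V_2\subseteq U^\perp$ be the subspace where the differences vanish. Projection onto the $2(n-l)$ unmatched coordinates has a kernel of dimension at most $l$ on each. The images $V_1'$ and $V_2'$ thus satisfy

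$$\dim V_1'\ge p-2l,\qquad\dim V_2'\ge2n-p-2l.$$

Let $\Sigma$ be the set of unmatched coordinates that are not identically zero on $V_1$, so that $|\Sigma|\ge p-2l$. By maximality, $c_i=c'_j$ on $V_2$ whenever $i$ and $j$ are unmatched and one of them belongs to $\Sigma$.

- Case $\Sigma$ is empty: Then $l\ge p/2$.
- Case $\Sigma$ meets both halves of $\mathbb C^n\times\mathbb C^n$: All unmatched coordinates agree on $V_2$. So $\dim V_2'\le1$, and $l\ge(2n-p-1)/2$.
- Case $\Sigma$ is nonempty and lies in one half: On $V_2$, the coordinates in $\Sigma$ agree with all unmatched coordinates of the other half. So $\dim V_2'\le1+(n-l)-|\Sigma|\le1+n+l-p$, and $l\ge(n-1)/3$. □

*Proof of Theorem 5.1.* A scheme at $v_0$ also works at all nearby points, so we may assume $v_0\in\mathcal O$. Appending eigenvalues and logarithms makes it compute $y$ with no further unknowns.

The first claim is immediate if $n\le3w+4$. Otherwise, Lemma 5.2 shows that each member of the chain in Theorem 4.1 has dimension at most $2w+2$ or at least $2n-2w-3$. Some step therefore has size at least $2n-4w-5$, and

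$$2n-4w-5\le2n-(n-2)+q+2w.$$

This is (4). Next, Lemma 5.2 with $p=n$ gives $w^\star\ge(n-4)/3$. Also $w^\star\le n$, because $\delta(U)\le\min(\dim U,\dim U^\perp)$. Theorem 4.2 now gives the other two claims. □

The bound carries over to the proximal operator.

**Corollary 5.3.** *A $(w,q)$-scheme that computes the proximal operator of the quantum relative entropy, at a point where its value is a positive definite pair, satisfies $q+6w\ge n-13$.*

*Proof.* Open $\mu$ with base value $1$. By homogeneity, $Z=\mu\operatorname{prox}_\varphi(Z_0/\mu)$ solves the second equation in (5), and Euler's identity gives $\varphi(Z)=\langle Z,Z_0-Z\rangle/\mu$. Choose the base value of $t_0$ to satisfy the first equation, and close that equation. It is nonsingular by Section 2. The result is a $(w+1,q)$-scheme for the projection. □

### 5.2 The entropy cone

The cone $K_n$ is the direct multivariate version of the exponential cone. In high dimension, it already needs a second unknown.

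**Theorem 5.4.** *Let $v_0\notin K_n$ have a projection $(t_p,s_p,r_p)$ with $s_p>0$. Then a $(2,1)$-scheme computes the projection at $v_0$. No $(1,q)$-scheme does so if $n\ge q+9$, and no elementary scheme with $w\le1$ does so if $n\ge4$.*

*Proof.* Put $\sigma=s_p$, $\rho=r_p/s_p$, $z_i=\exp(\rho_i-\kappa)$ and $b=\sum(1-\rho_i)z_i$. Then (5) is the exponential system

$$t_0=\sigma\sum z_i-\mu,\qquad s_0=\sigma+\mu b,\qquad r_0=\sigma\rho+\mu z\tag{16}$$

on $\mathcal F$, with $\zeta=(\sigma,\mu)$ and $y_i=\rho_i-\kappa$.

The upper bound is the reduction of [5]. Open $\sigma$ and $\mu$, and compute

$$\rho_i=r_{0,i}/\sigma-W\big((\mu/\sigma)\exp(r_{0,i}/\sigma-\kappa)\big)$$

with Lambert's function $W$. Then close the first two equations of (16), which are nonsingular because the full system is.

For the lower bounds, differentiate the perturbed system in the direction $c$. With $\dot\rho=Jc$, this gives

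$$\begin{aligned}0&=\dot\sigma\textstyle\sum z_i-\dot\mu+\sigma\sum z_i(\dot\rho_i+c_i),\\0&=\dot\sigma+b\dot\mu+\mu\textstyle\sum z_i\big((1-\rho_i)c_i-\rho_i\dot\rho_i\big),\\0&=\rho_i\dot\sigma+z_i\dot\mu+\sigma\dot\rho_i+\mu z_i(\dot\rho_i+c_i).\end{aligned}\tag{17}$$

(i) *We have $\tau\ge n-4$.* By the last line, $J$ is $-\operatorname{diag}(\mu z_i/(\sigma+\mu z_i))$ plus two terms of rank one. Differentiating along the $\rho_i$ gives a diagonal form with $n$ nonzero coefficients, plus a form of slice rank at most four.

(ii) *We have $\delta(U)\ge2$ whenever $2\le\dim U\le n-2$.* The entries of $J$ are rational in the algebraically independent functions $\sigma,\mu,\rho,z$. We may treat these as indeterminates and expand in $\mu$. Put $g=z-b\rho$. At $\mu=0$, system (17) is nonsingular and gives

$$J=-\frac{g\,z^T}{1+b^2+z^Tz}.$$

If $z^Tc=0$, then $\dot\sigma,\dot\mu,\dot\rho$ are $O(\mu)$. The second line of (17) then gives $\dot\sigma+b\dot\mu=\mu\sum\rho_iz_ic_i+O(\mu^2)$. If also $m^Tg=0$, the third line yields

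$$\sigma\,m^TJc=-\mu\Psi+O(\mu^2),\qquad\Psi=\sum m_iz_ic_i+(m^T\rho)\sum\rho_iz_ic_i.$$

Choose independent $m',m''\in U$ and independent $c',c''\in U^\perp$, and set

$$m=(g^Tm'')m'-(g^Tm')m'',\qquad c=(z^Tc'')c'-(z^Tc')c''.$$

Both $g^Tm'$ and $z^Tc'$ are nonzero. The determinant of the form $J$ on the pairs $(m,m')$ and $(c,c')$ is therefore a nonzero multiple of $\mu\Psi$, up to $O(\mu^2)$. It remains to show that $\Psi\ne0$.

Restrict $\rho$ to the hyperplane $z^T\rho=0$. There $b=\sum z_i$, so the first term of $\Psi$ is affine in $\rho$. The second term is the product of two linear forms in $\rho$, with coefficient vectors

$$(z^Tm'')m'-(z^Tm')m''\qquad\text{and}\qquad(z_ic_i)_{i=1}^n.$$

The first vector is nonzero and lies in a constant plane, so it is not a multiple of $z$. If the second were a multiple of $z$, all $c_i$ would be equal, and $z^Tc=0$ would force $c=0$, which is false. Hence $\Psi$ has a nonzero quadratic part on the hyperplane.

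For $n\ge4$, part (ii) gives $w^\star\ge2$, and Theorem 4.2 settles the elementary case. For a $(1,q)$-scheme, part (ii) forces a step of size at least $n-2$ in Theorem 4.1. By (i), this implies $n-2\le4+q+2$, that is, $n\le q+8$. □

## 6 Conclusion

The univariate reduction for the exponential cone is the first case of a general pattern, governed by the cut ranks of the sensitivity matrix. On the smooth part of the projection, for exact nonsingular schemes with special functions of a fixed number of arguments, the entropy cone needs exactly two unknowns in high dimension. The quantum relative entropy cone generically needs $\Theta(n)$. A projection routine for the latter must therefore solve for many coupled unknowns or leave this class of schemes, for instance by approximating the logarithm.

These results do not bound running time, and they do not cover approximate schemes, nonsmooth special functions or singular roots. The constant in the linear bound remains open, between $1/6$ and $1$ for fixed $q$. It would also be useful to compute the invariants for the operator relative entropy and conditional entropy cones, where a chain of small cut ranks would lead, through Theorem 4.2, to a new reduction.
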